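# Mendelian Randomization when Only the Prior is Correct: Identification and Minimax Rates without InSIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods for Mendelian randomization place a prior on the pleiotropic effects. Such a prior specifies the distribution of these effects, and it also makes them independent of the instrument strengths. We ask what the first assumption identifies without the second. Every instrument may be invalid, and the dependence may be arbitrary. For a Gaussian prior and bounded strengths, the causal effect is identified up to reflection about the Egger slope, and both values can occur. We then determine the minimax error of a list of $L$ estimates from $J$ variants. It is of constant order for $L=1$, of order $(\log J)^{-1/2}$ for $2\le L<k$, and of order $J^{-1/(2k)}$ for $L\ge k$. Here $k$ is the order of the first nonzero cumulant of the strengths beyond the variance. We construct a confidence set with finite-sample coverage and minimax-optimal order of length, which contracts at rate $J^{-1/2}$ whenever the Egger slope is biased. A spike-and-slab prior leaves at most six possible causal effects, and every finite Gaussian mixture prior permits a finite list with a polynomial rate.

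## 1 Introduction

Mendelian randomization (MR) compares the associations of genetic variants with an exposure and an outcome in order to learn a causal effect. A variant is a valid instrument if

- (i) it is associated with the exposure;
- (ii) it is unrelated to the confounders;
- (iii) it has no pleiotropic effect, that is, no effect on the outcome that bypasses the exposure.

Condition (iii) is often doubtful. In a study of cholesterol and diabetes, for example, a variant may act on a metabolic process that influences both traits. Its pleiotropic effect is then related to its strength. This violates the InSIDE assumption, under which the two are independent.

Li (2017) proposed to handle invalid instruments through a Gaussian or spike-and-slab prior with estimated hyperparameters, with the aim of requiring neither InSIDE nor any valid instrument. However, using the same prior for every variant, whatever its strength, builds InSIDE into the likelihood. Without InSIDE, such a prior can only be correct as the *marginal* law of the pleiotropic effects. This paper determines what can be learned when it is correct in this sense alone.

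Existing approaches restrict either the number of invalid instruments or the dependence. Kang et al. (2016) and Bowden et al. (2016) use a valid majority, and Guo et al. (2018) a valid plurality. Bowden et al. (2015), Kolesár et al. (2015) and Zhao et al. (2020) allow all instruments to be invalid under versions of InSIDE. Mo and Zhao (2026) treat bi-directional effects using non-Gaussianity and an independence condition that reduces to InSIDE in one direction.

The closest work concerns endogenous regression without instruments, since our problem is such a regression across variants. Park and Gupta (2012) assume a Gaussian error and a non-Gaussian regressor, joined by a Gaussian copula; see also Breitung et al. (2024). Wang and Miao (2024) use a light-tailed error whose conditional density is within constant factors of its marginal density. Nath and Yuan (2026) recover an unordered pair of slopes from fourth cumulants, given independent latent components. Each of these restricts the dependence, which we leave free. In probability, Hamedani and Tata (1975) showed that infinitely many Gaussian projections force a bivariate law to be Gaussian, while no finite number does. Lists of estimates and unions of intervals are familiar from robust statistics (Luo and Gao, 2024).

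Our main findings, which to our knowledge are new, are:

- (i) A Gaussian marginal identifies the causal effect up to two values. The sign of the covariance between strength and pleiotropy selects one.
- (ii) The minimax rate has three regimes in the number of estimates reported. Two values suffice in the population, yet a polynomial rate needs at least three. We find the exact threshold and all three rates.
- (iii) Finite identification and polynomial rates extend to finite Gaussian mixture priors, including that of Li (2017), whatever the proportion of valid instruments.

Section 2 describes the model. Section 3 states the identification and minimax results, and Section 4 constructs the procedures. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Model set-up

### 2.1 Notation

Let $\kappa_r(V)$ be the $r$-th cumulant of $V$, and let $\phi$ be the standard Gaussian density. The Hermite polynomials are defined by $e^{\lambda x-\lambda^2/2}=\sum_m H_m(x)\lambda^m/m!$. They form an orthogonal basis of $L^2(\phi)$, with squared norms $m!$. For a signed measure, $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm of its density. Let $\mathcal G_K$ be the class of mixtures of at most $K$ Gaussian laws, with zero variances allowed.

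Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed quantities $F,M,K,L,a$ introduced below. Rate statements are for sufficiently large $J$.

### 2.2 Model specification

As in Li (2017), let
$$D_i=Z_i\gamma+v_i,\qquad Y_i=\beta D_i+Z_i\alpha+\epsilon_i,\qquad i=1,\dots,n.$$
Here $\beta$ is the causal effect, and $\gamma_j$ and $\alpha_j$ are the strength and the pleiotropic effect of variant $j$. With orthogonal variants and Gaussian errors, the summary statistics are conditionally independent and satisfy
$$(\tilde\gamma_j,\tilde\Omega_j)\sim \mathcal N\big((\gamma_j,\Omega_j),\Sigma_j\big),\qquad \Omega_j=\beta\gamma_j+\alpha_j,\qquad j=1,\dots,J. \tag{1}$$
We work with (1). The matrices $\Sigma_j$ are known and have eigenvalues in $[0,M^2]$ for a fixed $M>0$. They need not be small or diagonal, so weak instruments and overlapping samples are covered.

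**Assumption 2.1.** The pairs $(\gamma_j,\alpha_j)$ are i.i.d. The law $F$ of $\gamma_j$ has bounded support and dominates a positive multiple of Lebesgue measure on some interval.

This assumption is in force throughout, and $(\gamma,\alpha,\Omega)$ now denotes a single variant. Since $F$ is not Gaussian,
$$k=\min\{r\ge3:\kappa_r(\gamma)\neq0\}$$
is finite. Put $\sigma_\gamma^2=\operatorname{Var}(\gamma)$. The population Egger slope and its residual variance are
$$\beta_E=\frac{\operatorname{Cov}(\Omega,\gamma)}{\sigma_\gamma^2}=\beta+\frac{\operatorname{Cov}(\alpha,\gamma)}{\sigma_\gamma^2},\qquad \rho^2=\operatorname{Var}(\Omega-\beta_E\gamma).$$

By deconvolution, knowing the law of the data is equivalent to knowing the law of $(\gamma,\Omega)$. The identified set under a class of priors $\mathcal G$ is therefore
$$\mathcal B(\mathcal G)=\{b\in\mathbb R:\text{ the law of }\Omega-b\gamma\text{ belongs to }\mathcal G\}.$$

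Let $\Theta_K$ consist of all $\beta\in[-M,M]$ and all joint laws of $(\gamma,\alpha)$ with the following marginals. The strength has law $F$. The law of $\alpha$ is in $\mathcal G_K$, with component means and standard deviations bounded by $M$ in absolute value. The minimax error of a list of $L$ estimates is
$$R_J(L,K)=\inf_{\hat b_1,\dots,\hat b_L}\ \sup_{\Theta_K}\ \mathbb E\min_{l\le L}|\hat b_l-\beta|.$$

## 3 Handling unrestricted dependence: priors as marginal laws

### 3.1 Gaussian prior with unknown location and scale

The existing error bound does not answer our question. When $Z^TZ=nI$, the constant $c^*$ in Theorem 3.1 of Li (2017) satisfies $c^*/(1-c^*)=n\tau^2/\sigma_\eta^2$, in the notation of that paper. The first term of the bound is then $\|\alpha-\mu_\alpha\|_2/\|\hat\gamma\|_2$, which does not vanish as $n$ grows.

In the same design, the marginal likelihood under the single Gaussian prior is a decreasing function of $\sum_j(\tilde\Omega_j-\beta\tilde\gamma_j-\mu_\alpha)^2$. Its maximizer is Egger regression, which is biased when $\operatorname{Cov}(\alpha,\gamma)\ne0$. Nevertheless, the prior determines the magnitude of this bias.

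#### 3.1.1 Identification

**Theorem 3.1.** Suppose that $\alpha\sim\mathcal N(\mu,\tau^2)$ marginally.

(i) We have $\mathcal B(\mathcal G_1)\subseteq\{\beta,\,2\beta_E-\beta\}$. Moreover,
$$\beta=\beta_E-\operatorname{sign}\{\operatorname{Cov}(\alpha,\gamma)\}\,\frac{\sqrt{\tau^2-\rho^2}}{\sigma_\gamma},\qquad \tau^2=\lim_{\lambda\to\infty}\frac{2}{\lambda^2}\log\mathbb Ee^{\lambda\Omega}. \tag{2}$$

(ii) There is a constant $T_0=T_0(F)$ such that, whenever $0<|t|\le\tau/T_0$, some joint law with marginals $F$ and $\mathcal N(\mu,\tau^2)$ has $\mathcal B(\mathcal G_1)=\{\beta,\beta-t\}$.

Thus the Egger residuals have variance $\rho^2$ but tails of scale $\tau$, and the discrepancy measures the bias. Part (ii) shows that the ambiguity in its sign arises for every $F$.

#### 3.1.2 Theoretical guarantees

The next theorem is our main result.

**Theorem 3.2.** For every fixed $L$,
$$R_J(L,1)\asymp\begin{cases}1,&L=1,\\ (\log J)^{-1/2},&2\le L<k,\\ J^{-1/(2k)},&L\ge k.\end{cases}$$
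The upper bounds are uniform in the $\Sigma_j$. The lower bounds hold even if every $(\gamma_j,\Omega_j)$ is observed without error.

**Corollary 3.3.** If $\Theta_1$ is restricted by $\operatorname{Cov}(\alpha,\gamma)\ge0$, the minimax absolute error of a single estimate is of order $(\log J)^{-1/2}$.

The threshold $k$ has a simple source. The function $b\mapsto\kappa_k(\Omega-b\gamma)$ is a polynomial of degree $k$ that vanishes at $\beta$, so its roots give $k$ candidates. By Theorem 3.1, at most two candidates have exactly Gaussian residuals. We show, however, that $k$ candidates at spacing $t$ can all have residuals within $Ce^{-c/t^2}$ of Gaussian laws. Discarding even one of them then requires exponentially many variants.

### 3.2 Mixture Gaussian priors

For a prespecified $\nu_0\in[0,1)$, let $\mathcal G_{\rm SS}$ be the spike-and-slab family of Li (2017),
$$(1-p)\,\mathcal N(0,\nu_0\tau^2)+p\,\mathcal N(\mu,\tau^2),\qquad p\in[0,1],\ \mu\in\mathbb R,\ \tau\ge0. \tag{3}$$

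Higher cumulants do not vanish on this family, so we need a substitute for $\kappa_k$. Let $\Pi(V)$ be a real polynomial in finitely many moments $\mathbb EV^r$, and give $\mathbb EV^r$ weight $r$. We say that $\Pi$ *separates $F$ from $\mathcal G$ with weight $d$* if all its monomials have weight $d$, it vanishes on $\mathcal G$, and $\Pi(\gamma)\ne0$. For example, $\kappa_k$ separates $F$ from $\mathcal G_1$ with weight $k$.

**Lemma 3.4.** For every $K$ and every law $F$ with bounded infinite support, some polynomial separates $F$ from $\mathcal G_K$.

The lemma says that $F$ lies outside a moment variety of Gaussian mixtures (Améndola et al., 2016). This is stronger than $F\notin\mathcal G_K$, because these varieties include limits of mixtures with complex and divergent parameters.

**Theorem 3.5.**

(i) The set $\mathcal B(\mathcal G_{\rm SS})$ has at most six elements.

(ii) Let $d=d(F,K)$ be the weight of a polynomial from Lemma 3.4. Then $\mathcal B(\mathcal G_K)$ has at most $d$ elements, and for every fixed $L\ge d$,
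$$cJ^{-1/(4K)}\le R_J(L,K)\le CJ^{-1/(2d)}.$$

The lower bound shows that the exponent must deteriorate as the prior becomes more flexible. Under a nonparametric Gaussian mixture prior, finite identification fails. Indeed, if $\alpha$ is Gaussian and independent of $\gamma$, then $\Omega-b\gamma$ is a Gaussian location mixture for every $b$.

## 4 Estimation with summary data

All estimates below are projected onto $[-M,M]$ and set to zero when undefined. Define $\hat m_{rs}$ by
$$\frac1J\sum_{j=1}^J\exp\Big\{x\tilde\gamma_j+y\tilde\Omega_j-\tfrac12(x,y)\Sigma_j(x,y)^T\Big\}=\sum_{r,s\ge0}\hat m_{rs}\frac{x^ry^s}{r!\,s!}.$$
Then $\hat m_{rs}$ is unbiased for $m_{rs}=\mathbb E\gamma^r\Omega^s$. It is an average of independent polynomials in the data, and its variance is at most $C_{rs}/J$ on $\Theta_K$.

**The root estimator.** Given a separating polynomial $\Pi$ of weight $d$, put $p(b)=\Pi(\Omega-b\gamma)$. This is a polynomial in $b$ of degree $d$, with leading coefficient $(-1)^d\Pi(\gamma)$. Its coefficients are polynomials in the $m_{rs}$. Substitute $\hat m_{rs}$ to obtain $\hat p$, and report the real parts $\hat b_1,\dots,\hat b_d$ of its roots.

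**Lemma 4.1.** Uniformly over the members of $\Theta_K$ with $\Pi(\alpha)=0$, we have $\mathbb E\min_l|\hat b_l-\beta|\le CJ^{-1/(2d)}$.

**The tail estimator.** Use the moment estimates from half of the variants to obtain $\hat\beta_E$, $\hat\rho^2$, $\hat\sigma_\gamma^2$ and the intercept $\hat\mu_E=\hat m_{01}-\hat\beta_E\hat m_{10}$. Let $\lambda=\sqrt{c_0\log J}$ for a sufficiently small constant $c_0$. Let $\hat U$ be the average, over the other half, of
$$\exp\Big\{\lambda(\tilde\Omega_j-\hat\beta_E\tilde\gamma_j-\hat\mu_E)-\tfrac{\lambda^2}2(-\hat\beta_E,1)\Sigma_j(-\hat\beta_E,1)^T\Big\}.$$
Following (2), report $\hat\beta_E\pm\hat\delta$, where
$$\hat\delta=\big\{(2\lambda^{-2}\log\hat U-\hat\rho^2)_+/\hat\sigma_\gamma^2\big\}^{1/2}.$$
Reading a Gaussian variance from an empirical transform at an argument of order $\sqrt{\log J}$ is an idea from null estimation (Jin and Cai, 2007).

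**Lemma 4.2.** Uniformly over $\Theta_1$, with probability at least $1-CJ^{-1/2}$,
$$|\hat\beta_E-\beta_E|+\big|\hat\delta-|\beta_E-\beta|\big|\le C(\log J)^{-1/2}.$$

**A confidence set.** Suppose that the $\Sigma_j$ are equal; their common value need not be known. Unequal known covariances can be equalized by adding independent Gaussian noise. Under $\Theta_1$, the residuals $\tilde\Omega_j-b\tilde\gamma_j$ at $b=\beta$ are exactly i.i.d. Gaussian. We can therefore invert a test, in the manner of Anderson and Rubin (1949).

Let $\hat\kappa_r(b)$ be the $r$-th cumulant of the empirical law of these residuals. Fix $a\in(0,1)$ and any integers $r_J\to\infty$. Let $q_{r,J}$ be the $1-a2^{2-r}$ quantile of $|\hat\kappa_r|/\hat\kappa_2^{r/2}$ for a standard Gaussian sample of size $J$. Define
$$\mathcal C=\big\{b\in[-M,M]:|\hat\kappa_r(b)|\le q_{r,J}\,\hat\kappa_2(b)^{r/2}\text{ for }3\le r\le r_J\big\}.$$
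This construction uses neither $F$ nor $k$.

**Theorem 4.3.**

(i) For every $J\ge2$, $\mathbb P(\beta\in\mathcal C)\ge1-a$ throughout $\Theta_1$.

(ii) Uniformly over $\Theta_1$, with probability at least $1-C/J$, the set $\mathcal C$ is covered by $k$ intervals of length $CJ^{-1/(2k)}$. Every confidence set satisfying (i) has expected Lebesgue measure at least $cJ^{-1/(2k)}$ at a parameter for which $\alpha$ and $\gamma$ are independent.

(iii) At any fixed parameter in $\Theta_1$ for which $\mathbb E[\gamma\mid\alpha]$ is not constant,
$$\sup_{b\in\mathcal C}\operatorname{dist}\big(b,\mathcal B(\mathcal G_1)\big)=O_P(J^{-1/2}).$$
In particular, this holds whenever $\beta_E\ne\beta$.

For an analyst who does not assume InSIDE, the case in which it holds is thus least favourable. Any fixed violation that biases Egger regression gives the parametric rate.

## 5 Worked examples

### 5.1 Uniform strengths

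The simulations of Li (2017) use $F=\mathrm U[0.1,0.3]$, for which $k=4$. Under a Gaussian prior, two or three estimates have minimax error of order $(\log J)^{-1/2}$. Four estimates achieve $J^{-1/8}$, and no longer list of fixed size improves this order.

For the prior (3), a separating polynomial can be written down. With $m_r=\mathbb EV^r$, expand
$$\log\frac{\mathbb E\sinh(zV)}{m_1z}=c_2z^2+c_4z^4+c_6z^6+\cdots.$$
Then $\Pi=m_1^6\{(180c_4)^3+(2835c_6)^2\}$ is a polynomial of weight 18 in $m_1,m_3,m_5,m_7$.

Under (3), $\mathbb E\sinh(zV)=pe^{\tau^2z^2/2}\sinh(\mu z)$. Hence $180c_4=-\mu^4$ and $2835c_6=\mu^6$, so $\Pi=0$; the case $m_1=0$ follows by continuity. For $\mathrm U[x-h,x+h]$ with $x\neq0$,
$$\Pi=x^6\{(x^6+h^6)^2-(x^4+h^4)^3\}<0.$$
Lemma 4.1 therefore applies to the prior (3) with $d=18$, for all $p$ and $\nu_0$.

### 5.2 An indistinguishable pair

Let $X$ be standard Gaussian. Given $X$, draw $X'$ from the standard Gaussian law conditioned on $[\lfloor X\rfloor,\lfloor X\rfloor+1)$. Then $X'$ is also standard Gaussian. Put
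$$\gamma=0.2+0.1(X'-X)\in(0.1,0.3),\qquad \Omega=0.1X.$$
These data arise from $\beta=0$ with $\alpha\sim\mathcal N(0,0.01)$. They also arise from $\beta=-1$ with $\alpha\sim\mathcal N(0.2,0.01)$. The Egger slope is the midpoint $-1/2$, which is incompatible with every Gaussian prior.

## 6 Discussion

A correctly specified Gaussian or finite Gaussian mixture prior can replace both InSIDE and the existence of valid instruments, at the cost of a finite ambiguity. For the Gaussian prior, we have determined this ambiguity and the minimax rate for every list size.

There are three limitations. First, the information comes from the shape of the prior, so misspecification matters. For the root estimator, a nonzero value of $\kappa_k(\alpha)$ can move the nearest root by $|\kappa_k(\alpha)/\kappa_k(\gamma)|^{1/k}$. Second, the worst-case rates are slow and cannot be improved by sampling more individuals. With a few dozen variants, $\mathcal C$ is valid but may be wide; we have not studied it numerically. Third, the mixture results are not sharp. We do not know whether six values can occur under (3), and the exponents in Theorem 3.5(ii) are not shown to match.

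## Appendix A. Proofs of theorems and lemmas

### A.1 Proof of Theorem 3.1

*Part (i).* Since $\gamma$ is bounded, $\log\mathbb Ee^{\lambda(\Omega-b\gamma)}=\tau^2\lambda^2/2+O(\lambda)$ for each $b$. This gives the limit in (2). It also shows that every Gaussian residual $\Omega-b\gamma$ has variance $\tau^2$. The remaining claims follow from
$$\operatorname{Var}(\Omega-b\gamma)=\rho^2+\sigma_\gamma^2(b-\beta_E)^2.$$

*Part (ii).* Put $W=\gamma-\mathbb E\gamma$. We first show that, for all sufficiently large $T$, there is a coupling in which $X$ and $X+W$ are both uniform on $[0,T)$.

*Step 1: lengths.* Let $A$ and $B$ be independent, with the laws of $-W$ given $W<0$ and of $W$ given $W>0$. The law $\Lambda$ of $A+B$ is carried by a bounded interval $(0,\bar\ell]$. By Assumption 2.1, one of $A,B$ has a component with density bounded below on an interval. Hence $\Lambda\ge c\,\mathrm{Leb}_I$ for some $I=[\ell_0-2\varepsilon,\ell_0+2\varepsilon]\subset(0,\bar\ell]$.

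Choose $g_0>0$ so that, for every $g\ge g_0$, the even integer $m=2\lceil g/(2\ell_0)\rceil$ satisfies $|g/m-\ell_0|\le\varepsilon$.

*Step 2: a random partition.* Let $T\ge2(g_0+\bar\ell)$. For $\ell\in(0,\bar\ell]$, put
$$N_\ell=\lfloor(T-g_0)/\ell\rfloor\ge T/(2\bar\ell),\qquad g=T-N_\ell\ell\in[g_0,g_0+\bar\ell).$$
Draw $V\sim\mathrm U[-\varepsilon,\varepsilon]$. Cut $[0,T)$ into $N_\ell$ intervals of length $\ell$ and $m/2$ intervals of each length $g/m\pm V$. The expected counting measure of the lengths is $N_\ell(\delta_\ell+\zeta_\ell)$, where $0\le\zeta_\ell\le(C/T)\mathrm{Leb}_I$.

The operator $\mathcal T\nu=\int\zeta_\ell\,\nu(d\ell)$ satisfies $|\mathcal T\nu|\le(C/T)\|\nu\|\mathrm{Leb}_I$. For all $T$ at least some $T_0$, the following series therefore converges, and
$$\Lambda'=\sum_{r\ge0}(-\mathcal T)^r\Lambda\ \ge\ \Lambda-(C/T)\mathrm{Leb}_I\ \ge\ 0.$$
It solves $\Lambda'+\mathcal T\Lambda'=\Lambda$. Draw $\ell$ with probability proportional to $\Lambda'(d\ell)/N_\ell$ and form the partition above. The expected counting measure of its lengths is now proportional to $\Lambda$.

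*Step 3: rotations.* For each interval, draw $(A,B)$ conditionally on $A+B$ being its length. Move the first $A$ units of the interval right by $B$, and the last $B$ units left by $A$. This defines a random map $\Phi$ of $[0,T)$ that preserves Lebesgue measure.

For an independent uniform $X$, the variable $\Phi(X)$ is uniform. The law of $\Phi(X)-X$ is proportional to
$$\mathbb E[A\delta_B+B\delta_{-A}]=\mathbb EA\cdot\operatorname{law}(B)+\mathbb EB\cdot\operatorname{law}(-A).$$
Since $\mathbb P(W<0)\mathbb EA=\mathbb P(W>0)\mathbb EB$, this is the law of $W$ given $W\ne0$. Replacing $\Phi$ by the identity with probability $\mathbb P(W=0)$ gives the required coupling.

*Step 4: the Gaussian law.* Let $U\sim\mathrm U[0,1]$, $R_1=\sqrt{-2\log U}$ and $R_2=\sqrt{-2\log(1-U)}$. Then
$$\mathbb P(-R_1\le x<R_2)=e^{-x^2/2},\qquad R_1+R_2\ge\sqrt{2\log2}>1.$$
Thus $\mathcal N(0,\tau^2/t^2)$ is a mixture of uniform laws on intervals longer than $\tau/|t|\ge T_0$. Mixing translates of the couplings above makes both $X$ and $X+W$ follow this Gaussian law.

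Set $\alpha=\mu+tX$. Then $\Omega-(\beta-t)\gamma=\alpha+t\gamma$ is Gaussian, and part (i) excludes any third value. ∎

### A.2 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Let $e$ be the largest error among the finitely many $\hat m_{rs}$ used, so that $\mathbb Ee^2\le C/J$. For a small constant $c$, the event $e\le c$ has probability at least $1-C/J$. On this event, the leading coefficient of $\hat p$ is at least $|\Pi(\gamma)|/2$ in absolute value. Also $|\hat p(\beta)|\le Ce$, since $p(\beta)=0$. Factoring $\hat p$ over its complex roots $z_l$ gives
$$\min_l|\beta-\operatorname{Re}z_l|^d\le\prod_l|\beta-z_l|\le Ce.$$
Now apply Jensen's inequality, and bound the loss by $2M$ off the event. ∎

*Lemma 4.2.* Put $\delta=\beta_E-\beta$, so that $|\delta|\le M/\sigma_\gamma$. By Chebyshev's inequality, all estimates from the first half have error at most $CJ^{-1/4}$, with probability at least $1-CJ^{-1/2}$. Condition on such a first half. For a variant in the second half,
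$$|\Omega-\hat\beta_E\gamma-\hat\mu_E-(\alpha-\mu)|\le C(|\delta|+J^{-1/4}).$$
The conditional mean $\bar U$ of $\hat U$ therefore satisfies
$$|\log\bar U-\lambda^2\tau^2/2|\le C\lambda(|\delta|+J^{-1/4}).$$

For $\lambda\ge1$, each summand has second moment at most $e^{C\lambda^2}$. Thus $\operatorname{Var}(\hat U/\bar U)\le Ce^{C_1\lambda^2}/J$, where $C_1$ does not depend on $c_0$. Take $c_0\le1/(2C_1)$. Then $|\log(\hat U/\bar U)|\le\log2$ with probability at least $1-CJ^{-1/2}$.

Since $\tau^2-\rho^2=\sigma_\gamma^2\delta^2$, it follows that
$$|\hat\delta^2-\delta^2|\le C(|\delta|/\lambda+\lambda^{-2}).$$
If $|\delta|\ge1/\lambda$, divide by $\hat\delta+|\delta|$. Otherwise take square roots. In both cases $|\hat\delta-|\delta||\le C/\lambda$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

The upper bound for $L=1$ is trivial. The others follow from Lemma 4.2 and from Lemma 4.1 with $\Pi=\kappa_k$. For the corollary, use $\hat\beta_E-\hat\delta$.

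For the lower bounds, we use the following testing argument. Suppose that $L+1$ parameters have causal effects at least $\Delta$ apart. Suppose also that each data law differs from a common law by at most $1/(2L+2)$ on every event. Any list misses one of these effects by at least $\Delta/2$. Under the common law, some effect is so missed with probability at least $1/(L+1)$. Hence
$$R_J(L,K)\ge\Delta/(4L+4). \tag{4}$$
It suffices to compare noiseless data, since adding noise cannot increase total variation. The case $L=1$ follows from Theorem 3.1(ii) with $\beta=\mu=0$, $\tau=M$ and a small fixed $t$.

For the other cases, let $W=(\gamma-\mathbb E\gamma)/\sigma_\gamma$ have law $F_0$, and put $P_0=F_0\otimes\mathcal N(0,1)$. Given a law of $(W,X)$ and a number $t$, set
$$\Omega=\frac M2X,\qquad\beta=-\frac{Mt}{2\sigma_\gamma},\qquad\alpha=\frac M2\Big(X+tW+\frac{t\,\mathbb E\gamma}{\sigma_\gamma}\Big). \tag{5}$$
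We will prescribe the law of $X+tW$. For small $|t|$, all resulting parameters obey the bounds defining $\Theta_K$. The next lemma converts a signed construction into a probability law.

**Lemma A.1.** Let $u\in L^2(P_0)$ satisfy $\int u(w,x)\phi(x)dx=0$ for all $w$. Put $S=(1+u)P_0$ and $\eta=\int(1+u)_-\,dP_0$. Let $S^t$ be the image of $S$ under $(w,x)\mapsto x+tw$. For any law $G$, there is a probability law $P$ under which $W\sim F_0$ and $X+tW\sim G$, and
$$\|P-S\|\le4\eta+\|S^t-G\|.$$

*Proof.* For each $w$, normalize $(1+u(w,x))_+\phi(x)$ to a density in $x$. This gives a law $P'$ with first marginal $F_0$ and $\|P'-S\|\le2\eta$. Under $P'$, take a maximal coupling of $X+tW$ with a variable $Y\sim G$. Let $P$ be the law of $(W,Y-tW)$. Then $\|P-P'\|\le\|(P')^t-G\|\le2\eta+\|S^t-G\|$. ∎

**The polynomial lower bound.** We use moment matching and Hermite expansions, as is standard for Gaussian mixtures (Wu and Yang, 2020). Let $V$ be standard Gaussian or bounded, with the same first $q-1$ moments as $W$. Let $G_t$ have density $\mathbb E\phi(y-tV)$, and define
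$$f_t(y)=\mathbb E\phi(y-tV)-\mathbb E\phi(y-tW),\qquad u(w,x)=f_t(x+tw)/\phi(x).$$
Then $\int u\phi\,dx=0$ and $S^t=G_t$ exactly. Moreover,
$$u(w,x)=\sum_{m\ge q}\frac{t^m}{m!}\big\{\mathbb E(V-w)^m-\mathbb E(W-w)^m\big\}H_m(x).$$
On the support of $F_0$, the term in braces is at most $C^m\sqrt{m!}$ in absolute value. Hence $\|u\|_2\le C|t|^q$ for small $|t|$.

Since $(1+u)_-\le u^2/4$, Lemma A.1 gives a law $P_t$ with $X+tW\sim G_t$ and $\|P_t-S\|\le\|u\|_2^2$. Let $d_H$ be the $L^2$ distance between square roots of densities, and let $S_+$ be the positive part of $S$. Then
$$d_H(P_t,P_0)\le d_H(P_t,S_+)+d_H(S_+,P_0)\le\|P_t-S\|^{1/2}+\|u\|_2\le C|t|^q.$$
Consequently,
$$\sup_E|P_t^{\otimes J}(E)-P_0^{\otimes J}(E)|\le C\sqrt J\,|t|^q. \tag{6}$$

Take $V$ standard Gaussian, so that $q=k$ and $G_t=\mathcal N(0,1+t^2)$. Apply (4) to $t=l\varepsilon J^{-1/(2k)}$, $l=1,\dots,L+1$, with $\varepsilon$ small. This gives $R_J(L,1)\ge cJ^{-1/(2k)}$.

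**The logarithmic lower bound.** We construct one signed measure with $k$ almost Gaussian projections.

*Step 1: an analytic interpolation.* For $0\le r<k$, let
$$\psi_r(z,w)=e^{zw}\Big(\frac{e^{zw}-1}{z}\Big)^r.$$
This function is entire in $z$, and $\psi_r(0,w)=w^r$. With $V$ standard Gaussian, consider the linear system
$$\sum_{l=0}^{k-1}c_l(z)\,\mathbb E[\psi_r(z,W)W^l]=\mathbb E\psi_r(z,V),\qquad r=0,\dots,k-1.$$
At $z=0$, its matrix is $(\mathbb EW^{r+l})$, which is positive definite because $F_0$ has infinite support. The solution is therefore analytic near zero, and real for real $z$. The first $k-1$ moments of $W$ are Gaussian, so the solution at zero is $(1,0,\dots,0)$.

Write
$$h(z,w)=\sum_{l<k}c_l(z)w^l=\sum_{m\ge0}h_m(w)z^m.$$
Then $h_0=1$. By Cauchy's estimates, there is $A\ge k$ such that $|h_m(w)|\le A^m$ and $k|w|\le A$ on the support of $F_0$. Since $e^{szw}=\sum_{r<s}\binom{s-1}{r}z^r\psi_r(z,w)$, we obtain, near $z=0$,
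$$\mathbb E[e^{szW}h(z,W)]=e^{s^2z^2/2},\qquad s=1,\dots,k. \tag{7}$$

*Step 2: truncation and positivity.* Put $N=\lceil8\log J\rceil$, $t=1/(8A\sqrt N)$ and
$$u(w,x)=\sum_{m=1}^Nh_m(w)t^mH_m(x),\qquad S=(1+u)P_0.$$
Then $\int u\phi\,dx=0$, and $\|u\|_2\le1$ because $m!\le N^m$ for $m\le N$.

The identity $H_m(x)=\mathbb E(x+\mathrm iV)^m$ gives $|H_m(x)|\le(|x|+\sqrt m)^m$. For $|x|\le\sqrt N$, we therefore have $|u|\le\sum_{m\geq1}4^{-m}<1$. By Cauchy–Schwarz,
$$\eta\le\|u\|_2\,\mathbb P(|V|>\sqrt N)^{1/2}\le\sqrt2\,e^{-N/4}.$$

*Step 3: the projections.* Fix $s\in\{1,\dots,k\}$. Define $a_m$ and $g_m$ by
$$\mathbb E\Big[e^{szW}\sum_{l\le N}h_l(W)z^l\Big]=\sum_ma_mz^m,\qquad e^{s^2z^2/2}=\sum_mg_mz^m.$$
At $z=t\lambda$, these are the integrals of $e^{\lambda y-\lambda^2/2}$ against $S^{st}$ and $\mathcal N(0,1+s^2t^2)$, respectively.

Both densities, divided by $\phi$, belong to $L^2(\phi)$, because $W$ is bounded and $st<1$. Their Hermite coefficients are therefore $a_mt^m$ and $g_mt^m$. By (7), $a_m=g_m$ for $m\le N$.

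For $m>N\ge l$, we have $m!/\{(m-l)!\}^2\le\binom ml\,l!\le(2N)^m$. Thus
$$|a_m|\sqrt{m!}\le A^m\sum_{l\le N}\frac{\sqrt{m!}}{(m-l)!}\le(N+1)A^m(2N)^{m/2}\le(3A\sqrt N)^m.$$
Also $|g_m|\sqrt{m!}\le s^m\le A^m$. Cauchy–Schwarz and Parseval's identity now give
$$\|S^{st}-\mathcal N(0,1+s^2t^2)\|^2\le\sum_{m>N}(4At\sqrt N)^{2m}\le4^{-N}.$$

*Step 4: testing.* Lemma A.1 supplies laws $P^{(1)},\dots,P^{(k)}$. Under $P^{(s)}$, we have $W\sim F_0$, the variable $X+stW$ is exactly Gaussian, and
$$\|P^{(s)}-S\|\le Ce^{-N/4}\le CJ^{-2}.$$
Their $J$-fold products are within $C/J$ of one another. By (5), their causal effects are spaced by a constant multiple of $t\asymp(\log J)^{-1/2}$. If $L<k$, apply (4) to $L+1$ of them. This proves Theorem 3.2.

*Step 5: the sign restriction.* The coefficient of $z^2$ in (7) gives $s\,\mathbb E[Wh_1(W)]+\mathbb Eh_2(W)=0$ for $s=1,2$. Hence
$$\int xw\,dS=t\,\mathbb E[Wh_1(W)]=0.$$
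The integrals of $x^2$ against $|S|$ and $P^{(s)}$ are bounded uniformly in $J$. By Cauchy–Schwarz,
$$\Big|\int xw\,dP^{(s)}\Big|\le C\|P^{(s)}-S\|^{1/2}\le C/J.$$
Under $P^{(s)}$, it follows that $\operatorname{Cov}(X+stW,W)=st+O(1/J)>0$. The laws $P^{(1)}$ and $P^{(2)}$ thus satisfy the restriction in Corollary 3.3 and prove its lower bound. ∎

### A.4 Proof of Lemma 3.4

We remove Gaussian components with differential operators, a device used by Liu and Moitra (2021). We also use the main theorem of elimination theory: if $\mathcal X$ is a complex projective variety, the projection $\mathcal X\times\mathbb C^r\to\mathbb C^r$ maps Zariski closed sets to Zariski closed sets (Shafarevich, 2013, Chapter 1, Section 5).

For $\theta_i=[u_i:a_i:c_i]$ in the complex projective plane $\mathbb{CP}^2$, put $D_i=u_i\,d/dz-a_i-c_iz$. For a permutation $\pi$ of $\{1,\dots,K\}$, put
$$D_\theta^\pi=D_{\pi(K)}^{2^{K-1}}\cdots D_{\pi(2)}^2D_{\pi(1)}.$$

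Consider a mixture with moment generating function $f=\sum_ip_ie^{\mu_iz+\tau_i^2z^2/2}$, and take $\theta_i=[1:\mu_i:\tau_i^2]$. On a polynomial multiple of the $i$-th exponential, $D_i$ differentiates the polynomial. On the other terms, it raises the polynomial degree by at most one. After the first $l$ blocks of $D_\theta^\pi$, therefore, $l$ terms have vanished and the others have degree at most $2^l-1$. Hence $D_\theta^\pi f=0$ for *every* $\pi$.

Now let $f=1+\sum_{l\ge1}m_lz^l/l!$ be a formal series. Require the coefficients of $z^0,\dots,z^r$ in $D_\theta^\pi f$ to vanish for every $\pi$. These are polynomial equations in $\theta$ and $m_1,\dots,m_{r+2^K-1}$, homogeneous in each $\theta_i$. By elimination, the moment vectors for which they have a solution $\theta\in(\mathbb{CP}^2)^K$ form a Zariski closed set $\mathcal V_r$. This set contains the moments of every member of $\mathcal G_K$.

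Suppose that the moments of $F$ belong to every $\mathcal V_r$. The corresponding solution sets in $(\mathbb{CP}^2)^K$ are nonempty, compact and nested. Some $\theta$ then satisfies
$$D_\theta^\pi\,\mathbb Ee^{z\gamma}\equiv0\quad\text{for all }\pi.$$

Choose $\pi$ so that the operators with $c_i=0$ act first. They produce $g(z)=\mathbb E[q(\gamma)e^{z\gamma}]$ for a nonzero polynomial $q$. Since $F$ has bounded support, $g$ is entire of exponential type. If $g\equiv0$, then $\mathbb E[q(\gamma)\gamma^l]=0$ for all $l$, and so $\mathbb E|q(\gamma)|^2=0$. Infinite support rules this out.

Each remaining operator has $c_i\ne0$ and maps the entire functions of exponential type injectively into themselves. Indeed, if $u_i=0$, it multiplies by a nonzero polynomial. If $u_i\neq0$, its kernel is spanned by $\exp\{(a_iz+c_iz^2/2)/u_i\}$, which is not of exponential type. These operators cannot annihilate $g$, a contradiction.

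Thus some polynomial in finitely many moments vanishes on $\mathcal G_K$ but not at $F$. Its real or imaginary part has the same property. Since $\mathcal G_K$ is closed under scaling, each weighted homogeneous component vanishes on $\mathcal G_K$. At least one component is nonzero at $F$, and this is the required $\Pi$. ∎

### A.5 Proof of Theorem 3.5

*Part (i).* Every law in (3) has a representation with $p>0$, since a pure spike is also a pure slab. In this representation, $\tau^2$ is the limit of $2\lambda^{-2}$ times the log moment generating function. As $\gamma$ is bounded, all $b\in\mathcal B(\mathcal G_{\rm SS})$ share the same $\tau^2$.

Put $\omega=(1-\nu_0)\tau^2$, and define
$$e^{-\tau^2z^2/2}\,\mathbb Ee^{z(\Omega-b\gamma)}=\sum_rh_r(b)z^r/r!.$$
Each $h_r$ is a polynomial of degree at most $r$, and its coefficient of $b^r$ is $(-1)^r\mathbb E\gamma^r$.

For $b\in\mathcal B(\mathcal G_{\rm SS})$, the left side equals $pe^{\mu z}+(1-p)e^{-\omega z^2/2}$, where $p$ and $\mu$ depend on $b$. Hence
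$$h_1=p\mu,\quad h_2+\omega=p(\mu^2+\omega),\quad h_3=p\mu^3,\quad h_4+3\omega h_2=p\mu^2(\mu^2+3\omega).$$
Every such $b$ is therefore a root of
$$(h_2+\omega)(h_4+3\omega h_2)-(h_3+\omega h_1)(h_3+3\omega h_1).$$
This polynomial has degree six. Its leading coefficient is $\mathbb E\gamma^2\,\mathbb E\gamma^4-(\mathbb E\gamma^3)^2$, which is positive by Cauchy–Schwarz because $\gamma^2$ is not proportional to $\gamma$.

*Part (ii).* Every element of $\mathcal B(\mathcal G_K)$ is a root of $\Pi(\Omega-b\gamma)$, which has degree $d$. The upper bound on the risk is Lemma 4.1.

For the lower bound, let $V$ follow the $K$-point Gauss quadrature law of $F_0$, which matches its first $2K-1$ moments. Then $G_t\in\mathcal G_K$, and (6) holds with $q=2K$. Apply (4) to $t=l\varepsilon J^{-1/(4K)}$, $l=1,\dots,L+1$. ∎

### A.6 Proof of Theorem 4.3

*Part (i).* At $b=\beta$, the residuals are i.i.d. Gaussian. If their variance is zero, all the inequalities defining $\mathcal C$ hold. Otherwise, location and scale invariance bound the noncoverage probability by $\sum_{r\ge3}a2^{2-r}=a$.

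*Part (ii).* The delta method gives $q_{r,J}=O(J^{-1/2})$ for each fixed $r$. Independent Gaussian noise does not change cumulants of order at least three. By Chebyshev's inequality for the sample moments, the following two statements hold with probability at least $1-C/J$:

- $\hat\kappa_2(b)\le C$ throughout $[-M,M]$;
- the coefficient of $b^k$ in $\hat\kappa_k(b)$ is at least $|\kappa_k(\gamma)|/2$ in absolute value.

Every $b\in\mathcal C$ then has $|\hat\kappa_k(b)|\le CJ^{-1/2}$. Factoring as in Lemma 4.1 places $b$ within $CJ^{-1/(2k)}$ of the real part of one of the $k$ roots.

For the converse, let $\mathcal C'$ have coverage $1-a$ over $\Theta_1$. By (6) with $q=k$, under $P_0$ it contains $-Mt/(2\sigma_\gamma)$ with probability at least $(1-a)/2$ whenever $|t|\le cJ^{-1/(2k)}$. Integrating over $t$ gives the lower bound.

*Part (iii).* Constants here may depend on the fixed parameter. Put $p_r(b)=\kappa_r(\Omega-b\gamma)$. For $b_0\in\mathcal B(\mathcal G_1)$, write $\Omega-b_0\gamma=\mu_0+\tau X$ with $X$ standard Gaussian. The hypothesis implies $\tau>0$.

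The function $\mathbb E[\gamma\mid X]$ is not constant. This is assumed for $b_0=\beta$. At a distinct reflected value, it follows from $\operatorname{Cov}(\Omega-b_0\gamma,\gamma)=\sigma_\gamma^2(\beta_E-b_0)\ne0$.

The derivative of $\log\mathbb Ee^{x\gamma+yX}$ at $x=0$ is $\mathbb E[\gamma e^{yX-y^2/2}]$. Multilinearity of cumulants then gives
$$p_r'(b_0)=-r\tau^{r-1}\,\mathbb E[\gamma H_{r-1}(X)].$$
If this vanished for all $r\ge3$, then $\mathbb E[\gamma\mid X]$ would be affine in $X$. Being bounded, it would be constant. Thus $b_0$ is a simple root of some $p_r$ with $r\ge3$.

If $b_0\notin\mathcal B(\mathcal G_1)$, then $p_r(b_0)\ne0$ for some $r\ge3$, since the residual is non-Gaussian and has a finite moment generating function. By compactness, there are $r_0$ and $c>0$ such that
$$\max_{3\le r\le r_0}|p_r(b)|\ge c\,\operatorname{dist}\big(b,\mathcal B(\mathcal G_1)\big),\qquad |b|\le M.$$
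For each fixed $r\ge3$, we have $\sup_{|b|\le M}|\hat\kappa_r(b)-p_r(b)|=O_P(J^{-1/2})$. Together with the definition of $\mathcal C$, this gives $\sup_{b\in\mathcal C}|p_r(b)|=O_P(J^{-1/2})$, and the claim follows. ∎
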